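# SOCIAL LEARNING UNDER SELECTIVE SILENCE: TOLERANCE AND MUTUAL TIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous social learning succeeds on every strongly connected graph when absences are i.i.d. and independent of the data. We let silence depend arbitrarily on current and past observations, assuming only that each post is missing with conditional probability at most $p\in(0,1)$. We ask when agents who store only their current beliefs can still learn exponentially fast in every identifiable model. If the *reciprocated* ties connect all agents, an explicit rule does so for any finite number of hypotheses. It ignores log-odds disagreements below $\log\frac1{1-p}$, and within its family no smaller tolerance works for all reversible weights. If the reciprocated ties do not connect all agents, then every regular rule fails, for every $p$ and already with two hypotheses. Here "regular" means monotone with some self-reliance, asymptotically shift-equivariant in log-odds, neutral towards silence, and nondegenerate in its response. On strongly connected graphs this class includes all power means with positive weights, which fail even when every tie is reciprocated.

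**Index Terms**— Social learning, asynchronous updates, selective silence, opinion pooling, directed graphs.

## 1. INTRODUCTION

In non-Bayesian social learning, each agent alternates between updating her belief with a private observation and pooling it with the beliefs that her neighbors post [1–4]. Cemri et al. [5] observed that real users post irregularly, and studied a model in which an absent agent keeps listening but shares nothing. They proved that geometric pooling still finds the truth on strongly connected graphs.

Their absences are independent of the observations. The guarantees for other random networks [6, 7], and for heterogeneous and time-varying pooling functions [4, 8], likewise treat the communication pattern as exogenous. Yet whether a person posts depends on what she has just seen, and whether a platform delivers a post depends on its content. Such *selective silence* involves no false statement, but it biases what the network hears. Its harmful effects have been studied in other models of opinion formation [9–11].

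We determine which networks can withstand it within a broad class of memoryless rules. Selection may be adversarial, provided each post is missing with conditional probability at most $p$. Put

$$T=\log\frac1{1-p}.$$

There are two main results.

**i)** We replace the linear response to disagreement in geometric pooling by a nonzero, nondecreasing, 1-Lipschitz response. The resulting rule learns under all such selection, for all reversible weights, *if and only if it ignores disagreements of size at most $T$* (Theorem 1). The threshold does not depend on the network size, the number of hypotheses or the likelihoods.

**ii)** For two hypotheses, a regular rule (Definition 2) that learns under all such selection exists *if and only if the mutual ties connect the network* (Theorem 2). On any other graph, a regular rule that works under full attendance is defeated by one agent who sometimes skips a post after one particular observation. The same happens on every graph to regular rules whose only rest points are consensus states.

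Thus an arbitrarily small amount of selection changes the required topology from strong connectivity to mutual connectivity, and it forces agents to tolerate lasting disagreement.

The closest precedent for our rule is the $\varepsilon$-DeGroot dynamics of Amir et al. [12], which uses a dead zone to resist stubborn agents and distorted messages when each agent has a single initial signal. Data-dependent communication appears in [13, 14], where the trigger is designed together with the algorithm. The min-rule [14, 15] also stores a separate, purely private posterior, so it is not memoryless. Other forms of reciprocity are known to help consensus [16] and Bayesian learning in large networks [17]. Our impossibility proof uses standard ideas about monotone homogeneous maps [18], and we prove the facts that we need.

*Notation:* Inequalities between vectors, and the minimum $\wedge$, are entrywise. We write $\max\lambda$ and $\min\lambda$ for the extreme entries of $\lambda$, $\operatorname{osc}\lambda$ for their difference, and $\|\lambda\|$ for the sup norm. The unit vectors are $e_k$ and the all-ones vector is $\mathbf 1$.

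## 2. PROBLEM SETUP

There are $K\ge2$ agents, and $\mathcal N_k$ is the set of other agents to whom $k$ listens. A tie is *mutual* if $\ell\in\mathcal N_k$ and $k\in\mathcal N_\ell$. The graph is *mutually connected* if its mutual ties form a connected graph on all $K$ agents.

The true hypothesis $\theta^\star$ belongs to a set $\Theta$ of $H<\infty$ hypotheses. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\star)$ and computes

$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta).\tag{1}$$

The observations are i.i.d. over time and may be dependent across agents.

**Assumption 1 (Standard model [5]).** *Initial beliefs are positive. The divergences $d_k(\theta)=D_{\rm KL}(L_k(\theta^\star)\|L_k(\theta))$ are finite, and for each $\theta\ne\theta^\star$ at least one of them is positive.* ■

Let $s_{\ell k,i}=1$ if $k$ receives the post $\psi_{\ell,i}$, and $s_{\ell k,i}=0$ otherwise.

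**Assumption 2 (Selective silence).** *There are $\sigma$-fields $\mathcal F_{i-1}\subseteq\mathcal G_i\subseteq\mathcal F_i$ such that the observations at time $i$ are $\mathcal G_i$-measurable and independent of $\mathcal F_{i-1}$, the indicators at time $i$ are $\mathcal F_i$-measurable, and*

$$\mathbb P(s_{\ell k,i}=0\mid\mathcal G_i)\le p\qquad(\ell\in\mathcal N_k).\tag{2}$$

■

Silence may therefore depend on the entire history, including everyone's current observations, and may be correlated across links. Our counterexamples use only the absences of [5], in which an agent is silent towards all her listeners at once.

A *pooling rule* computes $\mu_{k,i}$ as a fixed function of $\psi_{k,i}$, the posts that $k$ receives at time $i$, and the identities of their authors. It may depend on $k$, the graph and $p$, but not on the likelihoods. As in [5], an agent's update does not depend on whether she herself was heard.

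For $\theta\ne\theta^\star$, define

$$x_{k,i}=\log\frac{L_k(\xi_{k,i}|\theta^\star)}{L_k(\xi_{k,i}|\theta)},\qquad \lambda_{k,i}=\log\frac{\psi_{k,i}(\theta^\star)}{\psi_{k,i}(\theta)},\qquad \nu_{k,i}=\log\frac{\mu_{k,i}(\theta^\star)}{\mu_{k,i}(\theta)}.\tag{3}$$

Then $\lambda_i=\nu_{i-1}+x_i$ and $\mathbb Ee^{-x_{k,i}}\le1$.

**Definition 1 (Robust learning).** *The network* learns *if $\liminf_i\nu_{k,i}/i>0$ almost surely for all $k$ and all $\theta\ne\theta^\star$. A rule is* $p$-robust *if the network learns for every true hypothesis, model and silence process satisfying Assumptions 1 and 2.* ■

## 3. CONVERGENCE UNDER TOLERANT POOLING

**Assumption 3 (Reversible weights).** *The matrix $A=[a_{\ell k}]$ is left stochastic and irreducible, has positive diagonal, and has $a_{\ell k}=0$ for $\ell\notin\mathcal N_k\cup\{k\}$. For some positive probability vector $v$, the numbers $w_{k\ell}=v_ka_{\ell k}$ are symmetric in $k,\ell$.* ■

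Every mutually connected graph admits such weights. For example, put $a_{\ell k}=1/(1+\max\{n_k,n_\ell\})$ on mutual ties, where $n_k$ counts the mutual ties of $k$, and put the remaining weight on the diagonal.

A *response* is an odd, nondecreasing, 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$ that is not identically zero. Given $z\in\mathbb R^\Theta$, order the hypotheses so that $z(\theta_1)\le\dots\le z(\theta_H)$, and apply $\phi$ to each consecutive gap:

$$\Phi[z](\theta_m)=\sum_{j<m}\phi\big(z(\theta_{j+1})-z(\theta_j)\big).\tag{4}$$

The order chosen among equal entries is irrelevant. Our rule is

$$\mu_{k,i}(\theta)\propto\psi_{k,i}(\theta)\exp\Big\{\sum_{\ell\in\mathcal N_k}a_{\ell k}s_{\ell k,i}\,\Phi\big[\log\psi_{\ell,i}-\log\psi_{k,i}\big](\theta)\Big\}.\tag{5}$$

For $\phi(t)=t$, this is the protocol of [5] that moves missing weights to the self-loop. The *soft threshold* $\phi(t)=\operatorname{sgn}(t)(|t|-\tau)^+$ ignores disagreements up to $\tau$.

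In the variables (3), the rule reads

$$\nu_{k,i}=\lambda_{k,i}+\sum_{\ell\in\mathcal N_k}a_{\ell k}s_{\ell k,i}f_{\ell k,i},\qquad f_{\ell k,i}=-f_{k\ell,i}.\tag{6}$$

Here $f=f_{\ell k,i}$ equals $\operatorname{sgn}(t)\sum_j\phi(t_j)$, where $t=\lambda_{\ell,i}-\lambda_{k,i}$ and the $t_j\ge0$ are at most $H-1$ gaps summing to $|t|$. In particular $|f|\le|t|$, so $\min\nu_i\ge\min\lambda_i$. If $\phi(T)=0$ and $\phi(t_0)>0$, then

$$|f|\le(|t|-T)^+,\qquad\text{and}\qquad |t|\ge(H-1)t_0\ \Rightarrow\ |f|\ge\phi(t_0).\tag{7}$$

Let $V_r(\lambda)=\sum_kv_ke^{-r\lambda_k}$ and $M_k(r)=\mathbb Ee^{-rx_{k,i}}$. The idea is that two agents react to each other only when their odds on a false hypothesis differ by a factor above $e^T$. In terms of odds, correcting the more mistaken agent then gains more than misleading the other one loses, by a margin that selection cannot overcome.

**Lemma 1 (Drift of the odds).** *Let Assumptions 1–3 hold and let $\phi(T)=0$. Then $\mathbb E[V_1(\nu_i)|\mathcal G_i]\le V_1(\lambda_i)$. Moreover, there are $r,\gamma\in(0,1)$, independent of the beliefs and of the silence process, such that*

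$$\mathbb E\Big[\sum_kv_kM_k(r)e^{-r\nu_{k,i}}\,\Big|\,\mathcal G_i\Big]\le(1-\gamma)V_r(\lambda_i).\tag{8}$$

*Proof.* Drop the index $i$. Let $r\in[\frac12,1]$, $y_k=e^{-r\lambda_k}$ and $V=V_r(\lambda)$. Choose $\alpha,\beta\in(0,1)$ with $(1-a_{kk})/\beta\le1-\alpha$ for all $k$. Jensen's inequality with weights $a_{\ell k}s_{\ell k}/\beta$ gives

$$e^{-r\nu_k}\le z_k:=y_k\Big[1+\beta^{-1}\sum_{\ell\in\mathcal N_k} a_{\ell k}s_{\ell k}\big(e^{-r\beta f_{\ell k}}-1\big)\Big],\qquad z_k\ge\alpha y_k.$$

Consider a tie labeled so that $\lambda_k\ge\lambda_\ell$, and put $f=f_{k\ell}\ge0$. Reception probabilities lie in $[e^{-T},1]$. If $f>0$, then (7) gives $y_k\le y_\ell e^{-r(T+f)}$. The contribution of this tie to $\mathbb E[\sum_kv_kz_k|\mathcal G]-V$ is therefore at most

$$\frac{w_{k\ell}}\beta\Big[y_k(e^{r\beta f}-1)-e^{-T}y_\ell(1-e^{-r\beta f})\Big]\le\frac{w_{k\ell}}\beta\,y_\ell\,G_r(f),$$

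where

$$G_r(f)=(1-e^{-r\beta f})\big(e^{-rT-r(1-\beta)f}-e^{-T}\big).$$

Since $G_1\le0$, the first claim follows.

The value $G_r(f)$ is positive only if $rf<(1-r)T/(1-\beta)$, and its second factor is at most $(1-r)T$. Hence $G_r\le(1-r)^2T^2/(1-\beta)$. The sum of $w_{k\ell}y_\ell$ over ties is at most $V$, so the positive contributions total at most $C_1(1-r)^2V$ for a constant $C_1$. Also, there is $c_0>0$ such that $G_r(f)\le-c_0$ for all $f\ge\phi(t_0)$ and all $r$ near 1.

Choose an agent $m$ with $d_m(\theta)>0$. Then $h=2(1-M_m(\frac12))>0$, and convexity gives $M_m(r)\le1-h(1-r)$. Every $M_k(r)$ is at most 1, so

$$\sum_kv_kM_k(r)e^{-r\nu_k}\le\sum_kv_kz_k-\alpha v_mh(1-r)y_m.$$

Put $B=e^{(H-1)t_0}$. Follow a simple path of positively weighted ties from an agent with the largest $y$, which is at least $V$, to agent $m$. If no step reduces $y$ by a factor of $B$ or more, then $y_m\ge B^{-K}V$. Otherwise, the first such step starts at an agent with $y_\ell\ge B^{-K}V$, and it has $f\ge\phi(t_0)$ by (7). In either case, the left side of (8) is at most

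$$V\Big[1+C_1(1-r)^2-B^{-K}\min\{c_0w_{\min},\ \alpha v_mh(1-r)\}\Big],$$

where $w_{\min}$ is the smallest positive $w_{k\ell}$. The bracket is below 1 when $r<1$ is close enough to 1. ■

**Theorem 1 (Sharp tolerance threshold).** *Let $p\in(0,1)$ and let $\phi$ be a response.*

**i)** *If $\phi(T)=0$, then (5) is $p$-robust for every finite $\Theta$ and every $A$ satisfying Assumption 3. For each model there are $C_2,\epsilon>0$ such that, uniformly over silence processes,*

$$\mathbb P(\min\nu_i\le\epsilon i)\le C_2e^{-\epsilon i}.\tag{9}$$

*In addition, $\sum_kv_k/\mu_{k,i}(\theta^\star)$ is a supermartingale.*

**ii)** *If $\phi(T)>0$, there is an instance with two agents and two hypotheses, satisfying Assumptions 1–3, in which both beliefs converge almost surely to the false hypothesis.*

*Proof.* **i)** The left side of (8) is $\mathbb E[V_r(\lambda_{i+1})|\mathcal G_i]$. Thus $\mathbb EV_r(\lambda_i)\le(1-\gamma)^{i-1}V_r(\nu_0)$. Markov's inequality and $\min\nu_i\ge\min\lambda_i$ give (9), and the Borel–Cantelli lemma gives learning. By Lemma 1 and $M_k(1)\le1$, the process $V_1(\nu_i)$ is a supermartingale. Summing over $\theta\ne\theta^\star$ and adding 1 gives the last claim.

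**ii)** Choose $0<t_0<t_1<T$ with $\phi(t_0)>0$, and $\kappa>1$ with $\kappa t_1<T$. Set

$$\rho=e^{-\kappa t_1}-e^{-T},\quad a_{21}=\tfrac12,\quad a_{12}=\tfrac\rho2,\quad \sigma=\min\{t_1-t_0,\ \rho\phi(t_0)/2\}.$$

Priors are uniform and agent 2 is uninformed. Agent 1 has $x=\pm\sigma$ with probabilities proportional to $e^{\pm\sigma/2}$. The agent with strictly larger $\lambda$ is absent with probability $p$, and there are no other absences.

Let $u$ be the log-odds of agent 1 minus that of agent 2. Pooling replaces $u$ by $u-\frac12(s_{21}+\rho s_{12})\phi(u)$. This never increases $|u|$. Since someone always posts, it decreases $|u|$ by at least $\sigma$ when $|u|\ge t_0$. Hence $|u|\le t_0+\sigma\le t_1$ throughout.

Track $W=\lambda_2/\rho-e^{-\kappa u}/\kappa$ through both steps of each round, with $\lambda_2$ denoting the current log-odds of agent 2. Let $q_1,q_2$ be the posting probabilities. By concavity, pooling changes $W$ in conditional mean by at most

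$$\tfrac12\phi(u)\big[q_1-e^{-\kappa u}(q_2+\rho q_1)\big].$$

For $u>0$, the bracket is at most $e^{-T}-e^{-\kappa t_1}<0$. For $u<0$, it equals $1-e^{\kappa(|u|-t_1)}\ge0$. So the mean change is nonpositive.

The Bayesian step decreases $W$ in conditional mean by at least a positive constant, because

$$\mathbb Ee^{-\kappa x}=\frac{\cosh((\kappa-\frac12)\sigma)}{\cosh(\sigma/2)}>1.$$

The increments are bounded, so the martingale strong law gives $\limsup W_i/i<0$. Since $u$ is bounded, both log-odds tend to $-\infty$. ■

With uniform priors, part i) implies that $\sum_kv_k/\mu_{k,i}(\theta^\star)\le H/\epsilon$ at all times with probability at least $1-\epsilon$, for any $\epsilon\in(0,1)$. This is the usual guarantee for a single Bayesian observer. Lemma 1 also covers the adaptive update $\psi_{k,i}\propto L_k^\delta\,\mu_{k,i-1}^{1-\delta}$ of [19].

**Corollary 1 (Adaptive learning).** *Let Assumptions 1–3 hold and let $\phi(T)=0$. Use the adaptive update, and use the response $t\mapsto\delta\phi(t/\delta)$ in (5). There are $C_3,\epsilon>0$, independent of $\delta\in(0,1)$ and of the silence process, with $\limsup_i\mathbb P(\min\nu_i\le0)\le C_3e^{-\epsilon/\delta}$.*

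*Proof.* Divide the log-belief ratios by $\delta$. They then obey (6), (7) and $\lambda_{i+1}=(1-\delta)\nu_i+x_{i+1}$. Splitting at $y=(1+\gamma)^{-1/\delta}$ shows that $y^{1-\delta}\le(1+\gamma)y+(1+\gamma)^{1-1/\delta}$. So (8) gives

$$\mathbb EV_r(\lambda_{i+1})\le(1-\gamma^2)\,\mathbb EV_r(\lambda_i)+(1+\gamma)^{1-1/\delta}.$$

Iterate and apply Markov's inequality. ■

When silence happens to be unselective, tolerance costs nothing in asymptotic rate.

**Proposition 1 (Unchanged rate).** *Let Assumptions 1 and 3 hold and let $\phi$ be a soft threshold. Suppose that agent $k$ is absent with probability $p_k<1$, independently across agents and times and independently of the data. Then $\nu_{k,i}/i\to\langle\pi,d\rangle$ almost surely, where $\pi$ is the probability vector with $\pi_k\propto v_k(1-p_k)$. This is the rate of geometric pooling in [5].*

*Proof.* Let $A_i$ be $A$ with the missing weights moved to the diagonal. By detailed balance, $\pi$ is the Perron vector of $\mathbb EA_i$. By (6), $\nu_i$ differs from $A_i^\top\lambda_i$ by at most $\tau'=(H-1)\tau$ in norm. Writing $\chi$ for the Dobrushin contraction coefficient,

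$$\operatorname{osc}\nu_i\le\operatorname{osc}\nu_0+2\tau'+\sum_{t=1}^{i}\chi(A_i^\top\cdots A_t^\top)(\operatorname{osc}x_t+2\tau').$$

The mean of this coefficient decays geometrically in $i-t$, since $A$ is primitive and $\mathbb P(A_i=A)>0$. Extending the i.i.d. inputs to negative times shows that $\operatorname{osc}\nu_i\le\operatorname{osc}\lambda_i\le Z_i$ for identically distributed integrable $Z_i$. In particular, $Z_i/i\to0$ almost surely.

The variable $\langle\pi,\nu_i-\lambda_i\rangle$ is bounded in modulus by $\operatorname{osc}\lambda_i$. Its mean given the past and the current observations is proportional to

$$\sum_{k\ne\ell}w_{k\ell}(1-p_k)(1-p_\ell)f_{\ell k,i}=0.$$

Multiplying it by the indicator of $\{\operatorname{osc}\lambda_i\le i\}$ preserves this property and changes only finitely many terms. Since $\sum_i\mathbb E[\min(Z_i,i)^2]/i^2<\infty$, the martingale strong law shows that its time average vanishes. The strong law for $\langle\pi,x_i\rangle$ completes the proof. ■

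## 4. GENERAL POOLING PROTOCOLS

Rule (5) uses only mutual ties. We now ask whether another rule could use one-way ties instead.

Take $\Theta=\{+,-\}$. From here on, all log-ratios compare $+$ with $-$, whichever is true. When the set of agents who post is $S$, a pooling rule is a map $\nu=\Psi^S(\lambda)$.

**Definition 2 (Regular rules).** *A rule is* regular *if there are $C\ge0$ and maps $F^S:\mathbb R^K\to\mathbb R^K$ with*

$$\|\Psi^S(\lambda)-F^S(\lambda)\|\le Ce^{-\min\lambda},\tag{10}$$

*where $F_k^S(\lambda)$ depends only on $\lambda_k$, on $S\cap\mathcal N_k$ and on the entries of $\lambda$ in that set, and the following conditions hold. We write $F$ for the map under full attendance and call its fixed points* rest points.

- **(R1) Monotonicity.** *Each $F^S$ is nondecreasing, and $F_k$ is strictly increasing in $\lambda_k$.*
- **(R2) Unanimity and shifts.** *$F^S(0)=0$ and $F^S(\lambda+t\mathbf 1)=F^S(\lambda)+t\mathbf 1$.*
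- **(R3) Neutral silence.** *Either every $F^S$ fixes every rest point, or each $F_k^S$ is obtained from $F_k$ by substituting $\lambda_k$ for the missing posts.*
- **(R4) Nondegenerate response.** *For each rest point $c$ and agent $k$, the concession $b(x)=c_k+x-F_k(c+xe_k)$ either vanishes at some $x>0$ or satisfies $\limsup_{x\downarrow0}b(x)/x^2=\infty$.* ■

Agents may use different rules, and no smoothness or additive form is required. The shift property says that pooling commutes with updating on common evidence, which is known as external Bayesianity [20]. By (10), it is needed only as beliefs approach certainty. The class contains two large families.

*Piecewise log-linear rules.* If $F$ is piecewise affine with finitely many pieces, (R4) is automatic. So (5) with a soft threshold is regular, with $C=0$. So are medians, trimmed means, minima and maxima of log-odds, when they are mixed with a positive self-weight and missing posts are handled by substitution.

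*Homogeneous aggregators, as in [4, 8].* On a strongly connected graph, let $\mu_k(\theta)\propto\Gamma_k^S(\psi(\theta))$. Suppose that $\Gamma_k^S$ is smooth, homogeneous of degree one, equal to 1 at $\mathbf 1$, and has positive partial derivatives in the beliefs available to $k$. Take $F_k^S(\lambda)=-\log\Gamma_k^S(e^{-\lambda})$. Then (10) holds with $C=1$, because $\psi_\ell(-)=e^{-\lambda_\ell}\psi_\ell(+)$ and $(1+e^{-\min\lambda})^{-1}\le\psi_\ell(+)\le1$. Rest points are constant by the maximum principle, which gives (R3), and $b'(0)>0$ gives (R4). This covers arithmetic, geometric and all other power means.

We call a nondecreasing map that commutes with shifts *topical* [18]. Such maps are nonexpansive, since $\lambda\le\lambda'+\|\lambda-\lambda'\|\mathbf 1$.

For the rest of this section, fix a regular rule that learns in every model under full attendance. We test it on models in which a single agent $k$ is informed, and write $J_x\lambda=\lambda+xe_k$. Any finitely valued $X\not\equiv0$ with $\mathbb Ee^{-X}=1$ is a log-likelihood ratio under the truth $+$: let the observation be $X$, and reweight its law by $e^{-x}$ under $-$. Likewise, any such $X$ with $\mathbb Ee^X=1$ is a log-likelihood ratio under the truth $-$.

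Let $\tilde\nu_i$ be the process obtained by using $F^S$ in place of $\Psi^S$, with the same start, observations and absences. Nonexpansiveness gives

$$\|\nu_i-\tilde\nu_i\|\le C\sum_{t=1}^{i}e^{-\min\lambda_t}.\tag{11}$$

**Lemma 2 (Consequences of learning).** *For every agent $k$:*

**a)** *For every $\sigma>0$ and $\lambda$, all entries of $(FJ_\sigma)^n\lambda$ tend to $+\infty$.*

**b)** *Let $X_i\not\equiv0$ be i.i.d. and finitely valued, with $\mathbb Ee^{X_i}=1$. The recursion $\tilde\nu_i=FJ_{X_i}\tilde\nu_{i-1}$ cannot satisfy $\liminf_i\min\tilde\nu_i/i>0$ almost surely.*

*Proof.* **a)** Give $k$ the observations $\pm\sigma$ under the truth $+$, starting from $\lambda$. The network learns, so the series in (11) converges and $\min\tilde\nu_i\to\infty$. By monotonicity, $\tilde\nu_i\le(FJ_\sigma)^i\lambda$.

**b)** Suppose otherwise. The starting point does not affect linear growth. So there are $\epsilon,L_0>0$ such that, with positive probability, the recursion started at 0 has $\min J_{X_i}\tilde\nu_{i-1}\ge\epsilon i-L_0$ for all $i$. Now start both recursions at $L\mathbf 1$, where $C\sum_{i\ge1}e^{L_0+1-L-\epsilon i}\le1$. On that event, induction using (11) keeps them within distance 1. Then $\nu_i\to+\infty$ with positive probability in a model whose truth is $-$, a contradiction. ■

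Let $\mathcal C$ be the set of rest points, and define

$$D(k,j)=\sup\{c_j-c_k:c\in\mathcal C\}\ge0,\qquad g^k=D(k,\cdot).$$

**Lemma 3 (Structure of rest points).**

**a)** *If $F(c)\le c$ or $F(c)\ge c$, then $c\in\mathcal C$.*

**b)** *The function $D$ is finite, the vectors $g^k$ and $-D(\cdot,k)$ belong to $\mathcal C$, and*

$$\mathcal C=\{\lambda:\lambda_j-\lambda_k\le D(k,j)\text{ for all }j\ne k\}.\tag{12}$$

**c)** *Every $F^S$ fixes every point of $\mathcal C$.*

**d)** *The pointwise limit $R=\lim_nF^n$ exists and is a topical map onto $\mathcal C$.*

**e)** *For every $k$ and $\sigma>0$, all entries of $(RJ_\sigma)^n0$ tend to $+\infty$.*

*Proof.* **a)** Suppose $F(c)\le c$ and $F_k(c)=c_k-\sigma$ with $\sigma>0$. Then $c'=c-\sigma e_k$ satisfies $FJ_\sigma c'\le c'$, contradicting Lemma 2a.

Suppose instead that $F(c)\ge c$ and $F_k(c)=c_k+\sigma$ with $\sigma>0$. Then $c'=c+\sigma e_k$ satisfies $FJ_{\pm\sigma}c'\ge c'$. By Lemma 2a, $(FJ_\sigma)^Nc'\ge c'+\mathbf 1$ for some $N$. Take $X_i=\pm\sigma$ with probabilities proportional to $e^{\mp\sigma/2}$, and divide time into blocks of length $N$. Each entry of the recursion started at $c'$ exceeds that of $c'$ by at least the number of completed blocks containing only $+\sigma$. This number grows linearly, contradicting Lemma 2b.

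**b)** The set $\mathcal C$ is closed and invariant under shifts. By monotonicity and a), it is also closed under entrywise minima and maxima. Hence $g^k\in[0,\infty]^K$ is an increasing limit of rest points with $k$-th entry zero, and $g^k\wedge n\mathbf 1\in\mathcal C$ for all $n\ge0$.

Suppose $g_j^k=\infty$, and let $J$ act on coordinate $j$. By induction, $(FJ_1)^n0\le g^k\wedge n\mathbf 1$. The $k$-th entry of the right side is zero, contradicting Lemma 2a. So $D$ is finite and $g^k\in\mathcal C$. Taking minima instead of maxima gives $-D(\cdot,k)\in\mathcal C$. Finally, a vector satisfying the inequalities in (12) equals $\bigwedge_k(\lambda_k\mathbf 1+g^k)$, so it is a rest point.

**c)** Only the substitution case of (R3) needs proof. Replace some entries of $c\in\mathcal C$ by $c_k$. The result lies between the rest points $c_k\mathbf 1-D(\cdot,k)$ and $c_k\mathbf 1+g^k$. Both have $k$-th entry $c_k$, so $F_k$ takes the value $c_k$ there.

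**d)** The orbit $F^n\lambda$ is bounded. Its entrywise upper limit $\bar\lambda$ satisfies $F(\bar\lambda)\ge\bar\lambda$, so $\bar\lambda\in\mathcal C$. The set $\Omega$ of cluster points of the orbit is compact, lies below $\bar\lambda$, and satisfies $F(\Omega)=\Omega$.

Fix $j$. The compact sets $\Omega_n=\{\omega\in\Omega:(F^n\omega)_j=\bar\lambda_j\}$ are nonempty. They are nested because, by (R1), an entry strictly below $\bar\lambda_j$ stays strictly below it. Choose $\omega$ in their intersection. Once the orbit is within $\epsilon$ of $\omega$, nonexpansiveness keeps its $j$-th entry within $\epsilon$ of $\bar\lambda_j$ forever. So the orbit converges to $\bar\lambda$. Pointwise limits of topical maps are topical.

**e)** The sequence is nondecreasing and lies in $\mathcal C$, where oscillations are bounded. If the claim fails, it converges to some $c\in\mathcal C$ with $RJ_\sigma c=c$.

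Put $\lambda^n=F^nJ_\sigma c\ge c$. By (R1), the set of coordinates where $\lambda^n$ strictly exceeds $c$ can only grow. It therefore equals some $U\ni k$ for all $n\ge n_0$. Choose $\epsilon>0$ with $c'=c+\epsilon\mathbf 1_U\le\lambda^{n_0}$. Outside $U$ we have $F_j(c')\le\lambda_j^{n_0+1}=c_j$, and inside $U$ we have $F_j(c')\le c_j+\epsilon$. Thus $F(c')\le c'$, and $c'\in\mathcal C$ by a). It follows that $RJ_\sigma c\ge c'$, a contradiction. ■

## 5. THE ROLE OF THE GRAPH TOPOLOGY

We keep the rule fixed in Section 4. Call two distinct agents *locked* if $D(j,k)=D(k,j)=0$, that is, if they agree at every rest point. When no pair is locked, every facet of (12) requires a mutual tie.

**Lemma 4 (Facets are mutual ties).** *If no two agents are locked, the graph is mutually connected.*

*Proof.* The rest point $g^j$ satisfies the constraint on $\lambda_j-\lambda_k$ strictly, since $-D(j,k)<D(k,j)$. So the average of $g^1,\dots,g^K$ satisfies all constraints in (12) strictly. Choose a minimal family $E$ of these constraints that defines $\mathcal C$. The pairs appearing in $E$ form a connected graph on all agents. Otherwise one component could be shifted freely, making $D$ infinite.

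Take a constraint $\lambda_j-\lambda_k\le D(k,j)$ in $E$. By minimality, some point violates it and satisfies the rest of $E$. On the segment joining that point to the above average, there is $c\in\mathcal C$ at which this is the only active constraint of $E$. For small $t>0$,

$$c\le\lambda:=c+te_j\le c':=c+te_j+te_k,\qquad c'\in\mathcal C,\quad\lambda\notin\mathcal C.$$

Monotonicity gives $F_j(\lambda)\le\lambda_j$, $F_k(\lambda)\ge\lambda_k$, and $F_m(\lambda)=\lambda_m$ for all other $m$.

If $j\notin\mathcal N_k$, then $F_k(\lambda)=F_k(c)=\lambda_k$, so $F(\lambda)\le\lambda$. If $k\notin\mathcal N_j$, then $F_j(\lambda)=F_j(c')=\lambda_j$, so $F(\lambda)\ge\lambda$. Both contradict Lemma 3a. The tie is therefore mutual. ■

To exploit a locked pair, we make informative observations rare, so that the network nearly comes to rest between them.

**Lemma 5 (Rare observations).** *Let $Q_1,Q_2,\dots$ be i.i.d. topical maps taking finitely many values. Define $\tilde\nu_i$ by applying, independently in each round, the next $Q_n$ with probability $\eta$ and $F$ otherwise. If*

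$$\mathbb E\max(RQ_N\cdots RQ_10)<0$$

*for some $N$, then $\limsup_i\max\tilde\nu_i/i<0$ almost surely for all sufficiently small $\eta>0$. Similarly, if the expected minimum is positive for some $N$, then $\liminf_i\min\tilde\nu_i/i>0$ almost surely for all sufficiently small $\eta>0$.*

*Proof.* Starting at the first use of $Q_1$, divide the evolution into i.i.d. blocks distributed as

$$P=F^{n_N}Q_N\cdots F^{n_1}Q_1,$$

where the $n_j$ are independent geometric waiting times. As $\eta\to0$, these times tend to infinity in probability. By Lemma 3d and nonexpansiveness, $P(0)$ tends in probability to $RQ_N\cdots RQ_10$. It is also bounded uniformly in $\eta$. Hence $\mathbb E\max P(0)<0$ for small $\eta$.

Topicality gives $\max P(\lambda)\le\max\lambda+\max P(0)$. Blocks have finite mean length, and the maximum rises by a bounded amount within each block. The strong law proves the first claim. The second follows in the same way with minima. ■

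**Theorem 2 (Graphs that admit robust learning).** *Let $K\ge2$, $H=2$ and $p\in(0,1)$. A regular $p$-robust pooling rule exists if and only if the graph is mutually connected.*

*More precisely, let a regular rule learn in every model under full attendance. Suppose that the graph is not mutually connected, or that all rest points are constant vectors. Then there are an agent $k$, a number $\sigma>0$ and a model with truth $+$ such that:*

- *only $k$ is informed, and her log-likelihood ratio takes values in $\{-\sigma,0,\sigma\}$;*
- *she is absent with probability $p$ in rounds when it equals $\sigma$, and there are no other absences;*
- *the probability that all beliefs converge to the truth is zero.*

*If $C=0$ in (10), all beliefs converge almost surely and exponentially fast to the false hypothesis.*

*Proof.* On a mutually connected graph, rule (5) with the soft threshold $\tau=T$ is regular, and it is $p$-robust by Theorem 1. Conversely, a $p$-robust rule learns under full attendance, so it suffices to prove the detailed statement.

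Under either of its hypotheses there is a locked pair $j,k$, by Lemma 4 or because $D\equiv0$. We show that the silence of $k$ makes evidence for $+$ less favorable to $+$ than genuine evidence for $-$.

*Step 1: silence erases part of an observation.* For $x>0$, the vector $\lambda=g^k+xe_k$ is not a rest point, because $\lambda_k-\lambda_j=x$. Monotonicity gives $F_m(\lambda)\ge\lambda_m$ for $m\ne k$, and $F_k(\lambda)\ge0$. Lemma 3a therefore forces

$$0<b(x)=x-F_k(g^k+xe_k)\le x.$$

By (R4), we can choose $\sigma\in(0,1]$ with $b:=b(\sigma)>4\sigma^2/p$.

Let $c\in\mathcal C$, and let $S_0$ contain everyone except $k$. The other agents do not see $\lambda_k$, so by Lemma 3c their entries of $F^{S_0}J_\sigma c$ equal those of $c$. Agent $k$ hears all her neighbors, and $c\le c_k\mathbf 1+g^k$, so her entry is at most $c_k+\sigma-b$. Thus

$$F^{S_0}J_\sigma c\le J_{\sigma-b}\,c\qquad(c\in\mathcal C).\tag{13}$$

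*Step 2: what remains is dominated by evidence for $-$.* Let $X=\pm\sigma$ with probabilities proportional to $e^{\pm\sigma/2}$. Then $\mathbb Ee^{-X}=1$ and $\mathbb Ee^X=2\cosh\sigma-1\le1+2\sigma^2$.

When $X=\sigma$, let $k$ be absent with probability $p$. Put $Y=\sigma-b$ if she is absent, and $Y=X$ otherwise. Since $\mathbb P(X=\sigma)\ge\frac12$ and $e^\sigma-e^{\sigma-b}\ge b$,

$$\mathbb Ee^Y\le1+2\sigma^2-pb/2<1.$$

Form $Y'\ge Y$ by replacing the value $-\sigma$ by $\sigma$ with probability $\zeta$. At $\zeta=1$ we have $\mathbb Ee^{Y'}>1$, so some $\zeta\in(0,1)$ gives $\mathbb Ee^{Y'}=1$.

*Step 3: the comparison is strict.* Using i.i.d. copies of $(Y,Y')$, define two sequences of rest points by

$$c^n=RJ_{Y_n}c^{n-1},\qquad \hat c^{\,n}=RJ_{Y_n'}\hat c^{\,n-1},\qquad c^0=\hat c^{\,0}=0.$$

We have $\mathbb E\min\hat c^{\,n}\le0$ for all $n$. Otherwise, Lemma 5 with $Q=FJ_{Y'}$ would contradict Lemma 2b, applied to the variable that equals $Y'$ with probability $\eta$ and zero otherwise. With $\Delta=\max D$, it follows that $\mathbb E\max\hat c^{\,n}\le\Delta$.

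By topicality, the gap $\min(\hat c^{\,n}-c^n)$ never decreases. By Lemma 3e, choose $N$ with $(RJ_\sigma)^N0\ge(\Delta+1)\mathbf 1$. Consider $N$ consecutive steps with $Y=-\sigma$ and $Y'=\sigma$. During these steps no entry of $c^n$ increases. Every entry of $\hat c^{\,n}$ increases by at least 1, because its oscillation is at most $\Delta$. Disjoint blocks of $N$ steps have this form independently and with fixed positive probability. Hence the expected gap tends to infinity, and

$$\mathbb E\max c^n\le\Delta-\mathbb E\min(\hat c^{\,n}-c^n)\longrightarrow-\infty.\tag{14}$$

*Step 4: the counterexample.* Let the log-likelihood ratio of agent $k$ equal $X$ with probability $\eta$ and zero otherwise. This defines a model with truth $+$ that satisfies Assumption 1, for any positive priors. The absences of Step 2 satisfy Assumption 2.

In an informative round, the process $\tilde\nu_i$ is updated by $Q=F^SJ_X$, where $S$ is the set of agents who post. By (13) and $RF=R$, we have $RQc\le RJ_Yc$ for every $c\in\mathcal C$. Induction gives $RQ_n\cdots RQ_10\le c^n$. By (14) and Lemma 5, for all small $\eta$,

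$$\limsup_i\max\tilde\nu_i/i<0\quad\text{almost surely}.\tag{15}$$

If $C=0$, then $\nu_i=\tilde\nu_i$, which proves the last claim. For general $C$, on the event that all beliefs converge to the truth, the terms in (11) tend to zero. Then $\|\nu_i-\tilde\nu_i\|=o(i)$, which is incompatible with (15). That event therefore has probability zero. ■

## 6. EXAMPLES AND SCOPE

For the geometric protocol of [5] on a strongly connected graph with positive self-weights, the concession is $b(x)=(1-a_{kk})x$. Any agent $k$ can therefore produce the failure in Theorem 2, with any $\sigma<p(1-a_{kk})/4$ and sufficiently small $\eta$. She would learn the truth in isolation, and she never misreports her belief. Her overall absence ratio is below $\eta p$, so it can be made arbitrarily small.

Consider next three agents on a directed ring. Geometric pooling learns under independent absences, but no regular rule is $p$-robust for any $p>0$. Reciprocating one of the three ties does not change this. Reciprocating two makes (5) with $\tau=T$ robust. For $p=0.01$ and two hypotheses, each agent then needs only to ignore neighbors whose odds are within about one percent of her own.

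The impossibility result concerns the class in Definition 2. It does not cover rules with extra memory or a clock, rules tailored to the likelihoods, or rules that depend on the agent's own absence. We do not know whether (R3) and (R4) can be removed. The threshold $T$ is sharp over all reversible networks within the family (5), and a particular network may need less tolerance. The exponent in (9) is positive but has not been optimized.
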